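# The Price of Robustness in Minimal Peer Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal peer prediction mechanism should stay truthful when agents' beliefs deviate from the designer's model, and it should reward the effort of acquiring a signal. We determine the worst-case trade-off between these goals for single-peer mechanisms with $m$ signals and payments in $[0,1]$, with effort evaluated at the designer's model. Requiring a fixed fraction $\rho\in(0,1]$ of the maximal Euclidean robustness reduces the best effort incentive by a worst-case factor of $m^{1/2+\alpha+o(1)}$, where

$$\alpha=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}.$$

For maximal robustness the factor is $\Theta(m^{3/2})$. For uniform signal priors the exponent becomes $1/2+\alpha/(2+\alpha)$. The upper bounds come from an explicit mechanism. The lower bounds hold even for conditionally i.i.d. signals.

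**Additional Key Words and Phrases:** Peer Prediction, Power Diagrams, Robustness, Effort Incentives

## 1. INTRODUCTION

Consider a platform that pays workers to identify the species in a photograph. It does not know the correct answer, and it has only an estimate of what each worker believes about the others. A worker whose beliefs differ from this estimate may profit from misreporting. A worker who gains little from examining the photograph may simply guess. With a limited budget per task, a single payment rule has to address both problems.

Peer prediction mechanisms pay an agent according to her own report and that of a peer. A mechanism is *minimal* if it asks only for the agent's signal. The classical method of Miller et al. [2005] is minimal, and is truthful when the designer knows the posterior belief following each signal. Jurca and Faltings [2007] use conic optimization to find payments that remain truthful for all beliefs within a given Euclidean distance of these posteriors.

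Frongillo and Witkowski [2017] identify minimal mechanisms with power diagrams and use this to solve two optimization problems. They show that the largest attainable robustness radius is half the minimum distance between posteriors, and that the quadratic scoring rule attains it. They also maximize effort incentives under a budget, once a suitable diagram is fixed. Their conclusion suggests choosing the diagram for effort instead of margin. This raises the question of how well one diagram can serve both objectives.

Later work optimizes effort incentives for bounded scoring rules. Li et al. [2022] show that the quadratic rule can be arbitrarily far from optimal, and Chen and Yu [2021] treat a designer with partial knowledge. There the agent reports a forecast, so properness already gives truthfulness at every belief. In peer prediction, Zhao et al. [2024] derive robustness from incentive margins that are large relative to the payments. To our knowledge, no earlier work bounds the loss in effort incentive of the best robust minimal mechanism.

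**Our Results.** We determine the exponent of this loss for every fixed robustness level $\rho$ and every inverse-polynomial lower bound on the signal prior (Theorem 2.3). The table gives some values of the exponent of $m$.

| Fraction $\rho$ of maximal robustness | $1$ | $4/5$ | $3/5$ | limit as $\rho\to0$ |
|---|---|---|---|---|
| Arbitrary prior | $3/2$ | $3/4$ | $11/18$ | $1/2$ |
| Uniform prior | $5/6$ | $11/18$ | $21/38$ | $1/2$ |

In Section 3, we construct a mechanism attaining these exponents. For $\rho=1$ it has the same robustness radius as the quadratic mechanism, whose loss is unbounded already for three signals. In Section 4, we turn point sets into belief models and give an explicit example with loss $\Omega(m^{3/2})$. In Section 5, we prove the lower bound for all $\rho$. The main idea is that a sparse family of straight chains of posteriors forces the slope of the agent's expected payment to grow at a definite polynomial rate. We discuss the scope of the results in Section 6.

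## 2. PRELIMINARIES

In this section, we give the model, state the main theorem, and estimate the best effort incentive when robustness is not required. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for an open ball. A set is *separated* if its points have pairwise distances at least $2$.

### 2.1. Model

Each risk-neutral agent observes a signal in $[m]$, where $m\ge2$. A *belief model* consists of a signal prior $\pi\in\Delta_m$ with full support and distinct posteriors $p_1,\dots,p_m\in\Delta_m$ about the peer's signal, with $\sum_s\pi_sp_s=\pi$. It is *conditionally i.i.d.* if the agents' signals are independent and identically distributed given a latent state. Let $d=\min_{s\ne t}|p_s-p_t|$.

A *mechanism* is a matrix $M\in[0,1]^{m\times m}$. It pays $M(s,t)$ to an agent who reports $s$ when her peer reports $t$. We write $M_s$ for row $s$. The mechanism is *truthful* if $M_s\cdot p_s>M_t\cdot p_s$ for all $t\neq s$.

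### 2.2. Robustness and Effort

We use the notions of robustness and effort in Frongillo and Witkowski [2017], measuring robustness as a fraction of its maximum.

*Definition 2.1.* For $\rho\in(0,1]$, a mechanism is *$\rho$-robust* if $M_s\cdot q>M_t\cdot q$ whenever $t\ne s$, $q\in\Delta_m$, and $|q-p_s|<\rho d/2$.

*Definition 2.2.* The *effort incentive* of $M$ is

$$e(M)=\sum_s\pi_s\,M_s\cdot p_s-\max_t M_t\cdot\pi .$$

Let $E_0$ be its supremum over truthful mechanisms, and $E_\rho$ its supremum over $\rho$-robust mechanisms.

Since $e$ scales with the payments, $E_0/E_\rho$ is also the factor by which robustness raises the budget needed to cover a given cost of effort. For $\kappa\in[1,\infty]$, the *price of robustness* $P(m,\rho,\kappa)$ is the supremum of $E_0/E_\rho$ over belief models with $\min_s\pi_s\ge m^{-\kappa}$. (We borrow the term from Bertsimas and Sim [2004].) Thus $\kappa=1$ forces a uniform prior, while $\kappa=\infty$ imposes no restriction.

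Let $\psi(\beta)=2\sqrt\beta/(1+\beta)$, which is strictly increasing on $[0,1]$. The number $\alpha\in(0,1]$ in the abstract is the solution of $\psi(\alpha)=\rho$.

**THEOREM 2.3.** *Fix $\rho\in(0,1]$ and $\kappa\in[1,\infty]$, and let*

$$\gamma=\alpha\cdot\min\Big\{1,\frac{\kappa}{2+\alpha}\Big\}.$$

1. *For all $m$, $P(m,\rho,\kappa)\le C_\rho\,m^{1/2+\gamma}$, where $C_\rho$ depends only on $\rho$.*
2. *As $m\to\infty$, $P(m,\rho,\kappa)\ge m^{1/2+\gamma-o(1)}$.*
3. *If $\kappa\ge3$, then $P(m,1,\kappa)=\Theta(m^{3/2})$.*

*Both lower bounds hold for conditionally i.i.d. belief models.*

### 2.3. Effort without Robustness

Let $T=\sum_s\pi_s\|p_s-\pi\|_1$. The following estimate uses the sign-based payments of the Correlated Agreement mechanism [Shnayder et al. 2016].

**LEMMA 2.4.** $T/4\le E_0\le T/2$.

PROOF. A maximum is at least an average, so $e(M)\le\sum_s\pi_sM_s\cdot(p_s-\pi)\le T/2$.

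For the lower bound, let $A_s=\{t:p_s(t)>\pi_t\}$ and

$$M(s,t)=\tfrac12\big(1+\mathbb 1\{t\in A_s\}-\pi(A_s)\big).$$

Every report earns $1/2$ under $\pi$. Under $p_s$, report $t$ earns $\frac12+\frac12(p_s-\pi)(A_t)$, which is maximized at $t=s$. Hence $M$ is weakly truthful and $e(M)=T/4$. Mixing in an arbitrarily small amount of a truthful mechanism, such as the rescaled quadratic one, makes it strictly truthful. □

## 3. CONSTRUCTING ROBUST MECHANISMS

In this section, we prove part (1) of Theorem 2.3.

To see what must be improved, consider the quadratic mechanism $\lambda(p_s(t)-\frac12|p_s|^2)$, plus any function of $t$. Its effort incentive is at most $\lambda\sum_s\pi_s|p_s-\pi|^2$. The budget forces

$$\lambda|p_s-p_t|^2=(M_s-M_t)\cdot(p_s-p_t)\le\sqrt m\,|p_s-p_t|.$$

Take three collinear posteriors at signed distances about $-\eta$, $\eta$, and $D\eta$ from the prior, the last having probability $D^{-2}$. The quadratic mechanism then has incentive $O(\eta/D)$, while $E_0=\Omega(\eta)$. One distant posterior uses up the budget.

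We instead use a radial convex function whose slope grows like $r^\alpha$, and only near radii occupied by posteriors. Given points $y_1,\dots,y_m$, put $W=2+5/\sqrt\alpha$ and define

$$A=\bigcup_s\big[\,|y_s|-W,\ |y_s|+W\,\big],\qquad \beta(u)=\min\{1,\alpha+u^{-1/2}\},$$

$$f(r)=\exp\Big(\int_{A\cap[0,r]}\frac{\beta(u)}{u}\,du\Big),\qquad H(y)=\int_0^{|y|}f(r)\,dr .$$

We will always have $|y_s|\ge 2W$. Then $f\ge1$ is nondecreasing, $f(r)/r$ is nonincreasing, and $H$ is convex. We prove the following lemma in Appendix A.

**LEMMA 3.1.** *There is $h_0\ge2W$, depending only on $\rho$, with the following property. If the points $y_s$ are separated and have norm at least $h_0$, then for $s\ne t$ the Bregman divergence*

$$D_H(y_s,y_t)=H(y_s)-H(y_t)-\nabla H(y_t)\cdot(y_s-y_t)$$

*is positive and at least $\rho\,|\nabla H(y_s)-\nabla H(y_t)|$.*

PROOF OF THEOREM 2.3(1). Constants in this proof depend only on $\rho$. The points $x_s=2(p_s-\pi)/d$ are separated and have mean zero under $\pi$. Set

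$$\bar r=\sum_s\pi_s|x_s|,\qquad h=h_0\max\{1,\bar r/4\},\qquad y_s=(x_s,h)\in\mathbb R^{m+1}.$$

Construct $f$ and $H$ from these points. Let $F=\max f$ and $G(x)=H(x,h)-H(0,h)\ge0$, and let $\ell_s$ be the tangent plane of $G$ at $x_s$. With $\mathbb 1_t$ the $t$th unit vector, the mechanism is

$$M(s,t)=\frac12+\frac{d}{12F}\;\ell_s\Big(\frac{2(\mathbb 1_t-\pi)}{d}\Big).$$

*Feasibility.* We have $|\nabla G|\le F$ and $-F|x_s|\le\ell_s(0)\le0$, so $|\ell_s(x)|\le F(|x|+|x_s|)$. The simplex has diameter $\sqrt2$, so all payments lie in $[0,1]$. For $|x-x_s|<\rho$ and $t\neq s$, Lemma 3.1 gives

$$\ell_s(x)-\ell_t(x)=D_H(y_s,y_t)+(\nabla G(x_s)-\nabla G(x_t))\cdot(x-x_s)>0 .$$

Thus $M$ is $\rho$-robust.

Let $\bar G=\sum_s\pi_sG(x_s)$. Since every $\ell_t(0)\le0$, we have $e(M)\ge d\bar G/(12F)$. Lemma 2.4 gives $E_0\le\sqrt m\,d\bar r/4$. Hence

$$E_0/e(M)\le3\sqrt m\cdot F\bar r/\bar G. \tag{1}$$

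*Arbitrary priors.* At most one signal has $|x_s|<1$. As the mean is zero, it contributes at most half of $\bar r$. Signals with $|x_s|<\bar r/4$ contribute at most a quarter of $\bar r$. The remaining signals have $|x_s|\ge h/h_0$, so

$$G(x_s)\ge\sqrt{|x_s|^2+h^2}-h\ge|x_s|/(1+2h_0).$$

Therefore $\bar G=\Omega(\bar r)$.

Next, $A\subseteq[h/2,\infty)$ has measure at most $2Wm$, and $\int_{h/2}^\infty u^{-3/2}\,du=O(1)$. It follows that

$$F=O(m^\alpha),\qquad f(r)=O\big((r/h)^\alpha\big)\quad\text{for } r\ge h. \tag{2}$$

So (1) is $O(\sqrt m\,F)=O(m^{1/2+\alpha})$.

*Priors bounded below.* Let $\kappa<\infty$. We may assume $F\ge8$, since otherwise (1) is $O(\sqrt m)$. As $f(h)\le2f(h/2)=2$, there are $r_1,r_2\ge h$ with $f(r_1)=F/4$ and $f(r_2)=F/2$. Monotonicity of $f(r)/r$ gives $r_2\ge2r_1$, and (2) gives $r_2=\Omega(hF^{1/\alpha})$.

Since $f$ doubles again after $r_2$, the set $A\cap[r_2,\infty)$ has measure at least $r_2\ln2$. Hence $\Omega(r_2)$ signals have $|y_s|\ge r_2-W$. Each of them satisfies

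$$G(x_s)\ge (F/4)(r_2-W-r_1)\ge Fr_2/16.$$

Using $h^2\ge\bar r$, we obtain $\bar G=\Omega(m^{-\kappa}F^{1+2/\alpha}\,\bar r)$. Combining the two bounds on $\bar G$,

$$F\bar r/\bar G=O\big(\min\{F,\ m^\kappa F^{-2/\alpha}\}\big)=O\big(m^{\kappa\alpha/(2+\alpha)}\big).$$

Substituting into (1) completes the proof. □

## 4. POINT SETS AND BELIEF MODELS

In this section, we reduce the lower bounds to a question about convex functions, and answer it for maximal robustness.

### 4.1. Realizing a Point Set

*Definition 4.1.* A convex function $G:\mathbb R^k\to\mathbb R$ is *flat on* a set $Z$ if it is affine on $B(z,\rho)$ for every $z\in Z$.

Under a robust mechanism, the agent's optimal expected payment is flat on the rescaled posteriors. The budget bounds its slope by $O(1)$ in directions concentrated on a few signals, but only by $\sqrt m$ in general. We will place the useful information in directions of the second kind, and use flatness to tie them to a subspace $V$ of the first kind. Write $z_V$ and $z_\perp$ for the components of $z$ in $V$ and $V^\perp$.

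**LEMMA 4.2.** *Let $Z$ be a separated set of $m$ points spanning $\mathbb R^k$. Let $\pi$ be a distribution on $Z$ with mean zero and $0<\pi_z\le2/m$. Suppose that, for a subspace $V$ and numbers $a,b,K>0$:*

1. *the matrix $\Sigma=\sum_z\pi_z^2\,zz^\top$ is block diagonal with respect to $V\oplus V^\perp$;*
2. *all points outside $V^\perp$ have the same prior, $Z$ contains $a$ times an orthonormal basis of $V$, and $\sum_z|z_V|\le Ka$;*
3. *$|z_\perp|\le b$ for all $z$, and $\sum_z\pi_z|z\cdot e|\ge1/2$ for some unit vector $e\in V^\perp$.*

*Let $\Lambda$ be the supremum of $\sum_z\pi_zG(z)$ over convex functions $G$ that are flat on $Z$ and satisfy*

$$0\le G(u)\le\sqrt m\,|u|\ \text{ on }\mathbb R^k,\qquad G(u)\le K|u|\ \text{ on }V. \tag{3}$$

*Then some conditionally i.i.d. belief model with signal set $Z$ and prior $\pi$ has*

$$E_0/E_\rho\ge\frac{\sqrt m}{23\,b\,\Lambda}.$$

PROOF. Let $Q=\Sigma^{-1/2}$, and define $J:\mathbb R^k\to\mathbb R^Z$ by $(Ju)_z=\pi_z\,z^\top Qu$. Then $J^\top J=I$, so $J$ is an isometry. The coordinates of $Ju$ sum to zero.

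For small $\eta>0$, draw a latent state $\zeta$ uniformly from $\{\pm1\}^k$. Given $\zeta$, each agent independently receives signal $z$ with probability $\pi_z(1+\sqrt\eta\,\zeta^\top Q^{1/2}z)$. Two signals have joint law $\pi_z\pi_{z'}(1+\eta z^\top Qz')$, so the posteriors are

$$p_z=\pi+\eta Jz,$$

and $d\ge2\eta$. We also take $\eta$ small enough that $\pi+\eta Ju$ lies in the simplex whenever $u$ is within distance $1$ of $Z$.

Let $M$ be $\rho$-robust, let $z_0$ maximize $M_z\cdot\pi$, and set

$$G(u)=\eta^{-1}\max_z\,(M_z-M_{z_0})\cdot(\pi+\eta Ju).$$

This function is convex and flat on $Z$, and $e(M)=\eta\sum_z\pi_zG(z)$. Since payments lie in $[0,1]$, we have $0\le G(u)\le\|Ju\|_1\le\sqrt m|u|$.

Let $\mu$ be the common prior in condition 2. Then $\Sigma\succeq\mu^2a^2I$ on $V$. For $u\in V$ we thus have $Qu\in V$ and $|Qu|\le|u|/(\mu a)$, so $\|Ju\|_1\le K|u|$. Hence $G$ satisfies (3), and $E_\rho\le\eta\Lambda$.

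Finally, let $\xi=\sum_z\operatorname{sign}(z\cdot e)\,\pi_zz$, so that $|\xi_\perp|\ge1/2$. The $V^\perp$ block of $\Sigma$ has trace at most $2b^2/m$. Therefore

$$T=\eta\sum_{z,z'}\pi_z\pi_{z'}|z^\top Qz'|\ \ge\ \eta\,\xi^\top Q\xi\ \ge\ \frac{\eta\sqrt m}{4\sqrt2\,b}.$$

The result follows from Lemma 2.4, as $16\sqrt2<23$. □

We use flatness only through the next lemma. A *chain* is a sequence $z,z+2w,\dots,z+2nw$ with $|w|=1$.

**LEMMA 4.3.** *If $G$ is flat on a chain with endpoints $x$ and $y$, then*

$$(\nabla G(y)-\nabla G(x))\cdot(y-x)\ \ge\ \rho\,|\nabla G(y)-\nabla G(x)|\,|y-x|. \tag{4}$$

PROOF. Let $v$ be the gradient difference between two consecutive points. The gradient is monotone and is constant on both balls, so $v\cdot(2w-u)\ge0$ for all $|u|<2\rho$. Hence $v\cdot w\ge\rho|v|$. Now sum along the chain and apply the triangle inequality. □

### 4.2. Example: Maximal Robustness

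For $\rho=1$, Eq. 4 says that the gradient difference is parallel to $y-x$. This lets us use the rigidity of triangles that underlies the uniqueness theorem of Frongillo and Witkowski [2017].

PROOF OF THEOREM 2.3(3). Only the lower bound remains. Let $m$ be large, let $L=\lfloor m/20\rfloor$, and let $Z\subset\mathbb R^k$ have three parts.

- The *strip* consists of the triangular lattice points $\sqrt3\,i\,e_1+j\,e_2$, for integers $|i|\le L$ and $|j|\le2$ with $i+j$ even.
- The *core* consists of the points $\pm e_2\pm\sqrt3\,e_l$ for $3\le l\le k$.
- The *anchors* are $m^2e_1,2m^2e_1,\dots,nm^2e_1$, together with the negative of their sum.

Choose $k$ and $n\in\{1,2,3,4\}$ so that $|Z|=m$. The set $Z$ is separated, and the core has at least $m/2$ points. Give each point outside the core prior $m^{-3}$, and divide the remaining mass equally over the core.

The strip and core are invariant under changing the sign of any coordinate, so the mean is zero and $\Sigma$ is diagonal. Lemma 4.2 applies with $V=\mathbb Re_1$, $a=m^2$, $K=O(1)$, $b=2$, and $e=e_2$.

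Let $G$ be flat on $Z$ and satisfy (3). The origin belongs to $Z$ and minimizes $G$, so $\nabla G(0)=0$. For $z,z'\in Z$ at distance $2$, Eq. 4 gives $\nabla G(z)-\nabla G(z')=\lambda_{zz'}(z-z')$ with $\lambda_{zz'}\ge0$. Around an equilateral triangle these differences sum to zero, which forces the three multipliers to agree.

The triangles of the strip are connected through shared edges. Each core point forms an equilateral triangle with $0$ and one of $\pm2e_2$. Hence there is a single $\lambda$ such that $\nabla G(z)=\lambda z$ on the strip and the core.

By (3) and convexity, the slope of $G$ along $V$ is at most $K$. The strip contains a point of $V$ at distance $\Omega(m)$ from the origin, so $\lambda=O(1/m)$. Convexity also gives $G(z)\le\nabla G(z)\cdot z=\lambda|z|^2$ on the strip and core. Thus $G$ is $O(1/m)$ on the core and $O(m)$ on the strip. By (3) it is $O(m^2)$ on the anchors. Summing with the priors gives $\Lambda=O(1/m)$, and so $E_0/E_\rho=\Omega(m^{3/2})$. □

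## 5. THE LOWER BOUND FOR GENERAL ROBUSTNESS

For $\rho<1$, triangles are no longer rigid. However, Lemma 4.3 transmits the constant $\rho$ over any distance without loss, and a chain of length $r$ needs only $O(r)$ signals. In this section, we show that a bounded number of chains at each scale has nearly the same effect as imposing Eq. 4 on all pairs of points.

### 5.1. Growth of Convex Functions

For convex $G$, let $U(r)$ be the average of $G-G(0)$ over the sphere of radius $r$ about the origin. Let $U_V(r)$ be the corresponding average within a nonzero subspace $V$. Both are nonnegative, nondecreasing in $r$, and unchanged by adding an affine function to $G$.

Suppose $G\ge0$ and $G(0)=0$. By Jensen's inequality, $G(x)$ is at most the average of $G$ over $B(x,r-|x|)\subseteq B(0,r)$. Hence

$$G(x)\le\Big(\frac r{r-|x|}\Big)^kU(r)\qquad\text{for }|x|<r. \tag{5}$$

Maps satisfying Eq. 4 for all pairs are known as $\delta$-monotone maps, with $\delta=\rho$. They and their convex potentials are studied in quasiconformal geometry [Kovalev and Maldonado 2005; Kovalev 2007]. The next lemma records estimates of the kind found there, and we prove it for completeness. Fix a power of two $c\le e^{-4/\rho}$.

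**LEMMA 5.1.** *Let $k\geq 2$, and let $G$ be convex on $B(0,2)\subset\mathbb R^k$. Suppose Eq. 4 holds for all pairs of points where $G$ is differentiable. Then $U(1)\le r^{-1-\alpha}U(r)$ for $1\le r<2$, and $U(c)\le U_V(1)$.*

PROOF. For fixed $y-x$, Eq. 4 confines the gradient difference to a closed convex cone. It is therefore preserved by mollification, on a slightly smaller ball. The conclusions pass to locally uniform limits. So we may assume that $G$ is smooth and, after subtracting an affine function, that $G(0)=0$ and $\nabla G(0)=0$.

By Eq. 4, the Hessian $N$ at any point satisfies $w^\top Nw\ge\rho|Nw||w|$ for all $w$. Suppose $N\ne0$. Let its smallest and largest eigenvalues be $\beta\lambda$ and $\lambda$, with orthonormal eigenvectors $e$ and $e'$. Taking $w=e+te'$ with $t\downarrow0$ rules out $\beta=0$. Taking $w=e+\sqrt\beta\,e'$ then gives $\psi(\beta)\ge\rho$, so $\beta\ge\alpha$.

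The spherical average of the radial second derivative is $U''(r)$, and that of the Laplacian is $U''(r)+(k-1)U'(r)/r$. Thus $U'(r)/r$ is an average of tangential second derivatives, and the eigenvalue bound gives $rU''\ge\alpha U'$. Integrating from $0$ gives $rU'\ge(1+\alpha)U$. So $U(r)/r^{1+\alpha}$ is nondecreasing, which proves the first claim.

For the second, Eq. 4 gives $\nabla G(x)\cdot x\ge\rho|\nabla G(x)||x|$. Hence $G$ is nondecreasing along any curve whose velocity at $x$ is $x+w$ with $|w|\le\rho|x|$. Between radii $c$ and $1$, a logarithmic spiral of this kind can turn through any angle up to $\rho\ln(1/c)\ge4$, which exceeds a half turn. So $G(x)\le G(y)$ whenever $|x|=c$ and $|y|=1$. Averaging proves the claim. □

### 5.2. Sparse Scaffolds

Let $k=3$ or $k\ge5$, and let $V$ be the span of $e_1,e_2,e_3$. Let $\mathcal S$ be the group of linear maps that act as $\pm I$ on $V$ and, independently, as $\pm I$ on $V^\perp$.

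**LEMMA 5.2.** *For every $\delta>0$ there are a separated, $\mathcal S$-invariant set $Y\subset\mathbb R^k$ and a constant $\theta>0$ with the following properties. The ball $B(0,r)$ contains $O(r)$ points of $Y$. Moreover, for every sufficiently large power of two $r$, every convex $G$ that is flat on $\{y\in Y:\theta r\le|y|<2r\}$ satisfies*

$$U(r)\le2^{-1-\alpha+\delta}\,U(2r), \tag{6}$$

$$U(cr)\le U_V(r)+\delta\,U(2r). \tag{7}$$

PROOF. *Choosing segments.* Draw segments $L_1,L_2,\dots$ with independent uniform endpoints in $B(0,2)$. Almost surely, the endpoint pairs are dense in $B(0,2)^2$. We claim that, almost surely, the segments $2^jgL_i$ for $j\in\mathbb Z$, $g\in\mathcal S$, and $i\ge1$ are pairwise disjoint and avoid the origin.

For different values of $i$, this holds because a random segment in dimension at least three misses any given segment. Now fix $i$. The endpoints of $L_i$ have linearly independent projections onto $V$, and also onto $V^\perp$ when $k\ge5$. A nonidentity map $2^jg$ acts on one of these subspaces as a scalar other than $1$. A segment whose line avoids the origin is disjoint from every such multiple of itself, which proves the claim. Fix segments with these properties.

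*Choosing points.* Restrict to $i\le n$. There is $\theta_n>0$ such that each segment $2^jgL_i$ has distance at least $\theta_n2^j$ from the origin and from every other segment with exponent at most $j$. Indeed, by scaling we may take $j=0$, and then all but finitely many of the other segments lie in any given neighborhood of the origin.

For every $j$ with $\theta_n2^j\ge2$, place on each $2^jgL_i$ the longest chain starting at its first endpoint. The union $Y_n$ of these chains is separated and $\mathcal S$-invariant. Scale $j$ contributes $O(2^j)$ points, all of norm at least $\theta_n2^j$. Hence $B(0,r)$ contains $O(r)$ points of $Y_n$, with a constant depending on $n$.

*Choosing $n$.* Suppose no pair $(Y_n,\theta_n)$ has the last property in the lemma. Then for each $n$ there are a power of two $r_n\ge \max\{n,2/\theta_n\}$ and a convex $G_n$, flat on the chains on $r_nL_1,\dots,r_nL_n$, that violates (6) or (7) at $r=r_n$. Either violation implies $U(2r_n)>0$.

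Rescale the domain by $r_n$, subtract a supporting affine function at the origin, and normalize. We may then assume $G_n\ge0$, $G_n(0)=0$, and $U(2)=1$. By (5), the $G_n$ are locally uniformly bounded on $B(0,2)$. Being convex, they have a subsequence converging locally uniformly there to a convex function $G$. This limit has $U(r)\le1$ for $r<2$, and satisfies

$$U(1)\ge2^{-1-\alpha+\delta}\qquad\text{or}\qquad U(c)\ge U_V(1)+\delta. \tag{8}$$

Let $x,y\in B(0,2)$ be points where $G$ is differentiable. The endpoint pairs are dense and the rescaled spacing $2/r_n$ tends to zero. We can therefore choose rescaled chains with endpoints $x_n\to x$ and $y_n\to y$. By Lemma 4.3, $G_n$ satisfies Eq. 4 at $(x_n,y_n)$, as that inequality is unaffected by our normalizations.

The gradients $\nabla G_n(x_n)$ are bounded, and each of their limit points is a subgradient of $G$ at $x$. So they converge to $\nabla G(x)$, and likewise at $y$. Thus $G$ satisfies Eq. 4 at $(x,y)$. Lemma 5.1 now gives $U(1)\le2^{-1-\alpha}$ and $U(c)\le U_V(1)$, contradicting (8). □

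### 5.3. The Construction

We combine two scaffolds. The outer one lies in $V$, and uses (6) to make $G$ small on $V$ near the origin. The inner one uses (7) to extend this bound to all directions.

PROOF OF THEOREM 2.3(2). Increasing $\kappa$ only enlarges the class of belief models. We may therefore assume $\kappa\le2+\alpha$, so that $\gamma=\kappa\alpha/(2+\alpha)$.

Fix $0<\varepsilon\le1/20$, and let $k=\lceil1/\varepsilon\rceil+4$ and $\omega=2/c$. Constants below depend only on $\rho$, $\kappa$, and $\varepsilon$, and $m$ is large. Apply Lemma 5.2 twice:

- in $\mathbb R^k$ with $\delta=\omega^{-3/\varepsilon}$, obtaining $Y$;
- in $V\cong\mathbb R^3$ with $\delta=\varepsilon$, obtaining $Y'$.

Let $n=\lceil\varepsilon\log_\omega m\rceil$ and $\sigma=\omega^n=\Theta(m^\varepsilon)$. Let $R$ be the largest power of two not exceeding $m^{\kappa/(2+\alpha)-\varepsilon}$. Since $1/3\le\kappa/(2+\alpha)\le1$, we have $\sigma^4\le R=o(m)$. The set $Z$ has four parts.

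- The *anchors* are $\pm R^2e_1,\pm R^2e_2,\pm R^2e_3$.
- The *outer scaffold* is $\{y\in Y':2\sigma^3\le|y|<R\}$.
- The *inner scaffold* is $\{y\in Y:2\sigma\le|y|<\sigma^3\}$.
- The *core* consists of pairs $\pm z\in V^\perp$ with even integer coordinates, $|z|\le\sigma$, and $z\cdot e_4\ne0$. It also includes the origin if $m$ is odd.

The first three parts have $O(R)$ points in total, an even number. There are $\Omega(\sigma^{k-3})=\Omega(m^{1+\varepsilon})$ candidates for the core, so we can choose it to span $V^\perp$ and to make $|Z|=m$. The set $Z$ is separated.

Give each point outside the core prior $m^{-\kappa}$, and divide the remaining mass equally over the core. Each core point then has prior in $[1/m,2/m]$. The mean is zero by symmetry. The matrix $\Sigma$ is block diagonal, because the inner scaffold is $\mathcal S$-invariant and every other point lies in $V$ or $V^\perp$. Also, $\sum_z|z_V|=O(R^2)$. Thus Lemma 4.2 applies with $a=R^2$, $K=O(1)$, $b=\sigma^3$, and $e=e_4$.

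Let $G$ be flat on $Z$ and satisfy (3). We bound the contribution of each part to $\sum_z\pi_zG(z)$.

*The core.* The restriction of $G$ to $V$ is flat on the outer scaffold, and $U_V(R)\le KR$. For large $m$, this scaffold contains all points needed to apply (6) at $r=\sigma^4,2\sigma^4,\dots,R/2$. Hence

$$U_V(\sigma^4)\le(\sigma^4/R)^{1+\alpha-\varepsilon}KR=O(m^{-\gamma+10\varepsilon}).$$

Likewise, the inner scaffold lets us apply (7) with $cr=\sigma^2\omega^i$ for $0\le i<n$. This gives

$$U(\sigma^2\omega^i)\le U_V(\sigma^4)+\omega^{-3/\varepsilon}\,U(\sigma^2\omega^{i+1}).$$

Iterating, and using $U(\sigma^3)\le\sqrt m\,\sigma^3$ and $\sigma^{-3/\varepsilon}\le m^{-3}$, we obtain

$$U(\sigma^2)\le2U_V(\sigma^4)+m^{-3}\sqrt m\,\sigma^3=O(m^{-\gamma+10\varepsilon}).$$

By (5), every core point has $G(z)\le2^kU(\sigma^2)=O(m^{-\gamma+10\varepsilon})$.

*The inner scaffold.* It has $O(\sigma^3)$ points, each with $G(z)\le\sqrt m\,\sigma^3$. It therefore contributes $O(m^{1/2-\kappa+6\varepsilon})$. This is $O(m^{-\gamma+6\varepsilon})$, because $\kappa-\gamma=2\kappa/(2+\alpha)\ge2/3$.

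*The outer scaffold and anchors.* These points lie in $V$, where $G(z)\le K|z|$. They contribute $O(m^{-\kappa}R^2)=O(m^{-\gamma})$.

Altogether $\Lambda=O(m^{-\gamma+10\varepsilon})$, and Lemma 4.2 gives

$$E_0/E_\rho=\Omega\big(m^{1/2+\gamma-13\varepsilon}\big).$$

Since $\varepsilon$ was arbitrary, the theorem follows. □

## 6. DISCUSSION AND CONCLUSION

We have determined the exponent of the worst-case trade-off between Euclidean robustness and effort incentives. The maximally robust mechanism of Frongillo and Witkowski [2017] can be replaced by one with the same robustness radius that is within $O(m^{3/2})$ of the optimal incentive, and this order cannot be improved. Settling for a smaller constant fraction of the maximal radius lowers the exponent, but never to $1/2$.

The loss is a consequence of minimality. Suppose the agent submits two reports, and is paid a weighted average of a nearly effort-optimal mechanism on the first and the quadratic mechanism on the second. The second report is then truthful with maximal robustness, and the effort incentive can be made arbitrarily close to $E_0$.

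Our lower bounds concern ratios of incentives, in models whose posteriors lie close to the prior. It would be interesting to know the price for strongly informative signals, or under a budget on expected payments. Lemma 5.2 uses compactness, so we obtain no explicit rate for the $o(1)$ term in Theorem 2.3(2). We leave open whether this term can be removed, and how the price behaves when $\rho$ tends to zero with $m$.

## A. PROOF OF LEMMA 3.1

PROOF. Let $r=|y_s|$ and $r'=|y_t|$, and let $I$ be the interval between them. Put

$$\tau=|y_s/r-y_t/r'|^2,\qquad\lambda=f(r)/r.$$

Write $D=D_H(y_s,y_t)$ and $\Delta=|\nabla H(y_s)-\nabla H(y_t)|$. Since $\nabla H(y)=f(|y|)\,y/|y|$, direct calculation gives

$$D=\int_If'(u)\,|r-u|\,du+\tfrac12f(r')\,r\tau,\qquad \Delta^2=(f(r)-f(r'))^2+f(r)f(r')\,\tau .$$

Recall that, almost everywhere, $f'(u)=\beta(u)f(u)/u$ on $A$ and $f'(u)=0$ off $A$.

*Case 1: $|r-r'|\le W$.* Here $I\subseteq A$. Let $a=|r-r'|$, $b=\sqrt{rr'\tau}$, and $\beta=\beta(r)$. Then $a^2+b^2=|y_s-y_t|^2\ge4$. The logarithmic derivatives of $f(u)/u$ and $\beta(u)$ are at most $1/u$ in absolute value, so

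$$D=\frac\lambda2(\beta a^2+b^2)\big(1+O(W/r)\big),\qquad \Delta=\lambda\sqrt{\beta^2a^2+b^2}\,\big(1+O(W/r)\big).$$

In particular, $D>0$ when $h_0$ is large. We now use Kantorovich's inequality, which in this case follows from the AM–GM inequality:

$$(1+\beta)(\beta a^2+b^2)=(\beta^2a^2+b^2)+\beta(a^2+b^2)\ge2\sqrt\beta\,\sqrt{\beta^2a^2+b^2}\,\sqrt{a^2+b^2}.$$

Hence $D\ge\psi(\beta)\,(1-O(W/r))\,\Delta$.

If $\rho<1$, then $\psi'(\alpha)>0$, so $\psi(\beta)\ge\rho+\Omega(r^{-1/2})$. This surplus dominates the error term when $h_0$ is large enough. If $\rho=1$, then $\beta(\cdot)\equiv1$ and $f(u)/u$ is constant on $I$, so the error terms vanish. Either way, $D\ge\rho\Delta$.

*Case 2: $|r-r'|>W$.* By the triangle inequality and $\sqrt\tau\le r\tau/2+1/(2r)$,

$$\Delta\le|f(r)-f(r')|+f(r')\sqrt\tau\le2|f(r)-f(r')|+\tfrac12f(r')\,r\tau+\tfrac\lambda2 .$$

Therefore

$$D-\Delta\ge\int_If'(u)\,(|r-u|-2)\,du-\tfrac\lambda2 .$$

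On the part of $I$ within distance $W$ of $r$, we have $\alpha\lambda/2\le f'\le2\lambda$, because $r\ge2W$. The range $|r-u|\le2$ thus contributes at least $-4\lambda$. The range $2\le|r-u|\le W$ contributes at least $\alpha\lambda(W-2)^2/4=25\lambda/4$. The rest of the integral is nonnegative. Hence $D>\Delta\ge\rho\Delta$. □
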